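# Approximate junction trees for graphical models: a stability theorem

Claude

*Autonomous unpublished manuscript*

Junction trees of a family of sets are characterized by four equivalent properties, but most families have no junction tree. We prove a quantitative form of the equivalence for every finite family. Let $k$ be the least number such that the family is covered by a junction tree in which each node has at most $k$ vertices outside a single set of the family. We show that $k$ is determined up to an absolute constant factor by two quantities, neither of which can be omitted. One is a pairwise defect of the junction property, computed by suitably weighted spanning trees. The other is a balanced separator number. A cover with at most $54k$ additional vertices per node can be found in time $2^{O(k)}$ times a polynomial, and one with $O(k\sqrt{\log(k+2)})$ additional vertices in randomized polynomial time. The numbers of additional vertices do not depend on the sizes of the given sets. We apply the results to mixed graphical models, hierarchical models and Bayesian networks.

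## 1. INTRODUCTION

A graphical or hierarchical model is specified by a family of sets of variables. When these sets can be arranged in a junction tree, probabilities can be propagated using tables no larger than those that define the model [15]. Wang and Guo [20, Theorem 3.1] show, for arbitrary families, that the junction, induced-subtree and running intersection properties describe the same trees. If such a tree exists, they are exactly the maximum-weight spanning trees for the weights $|U\cap U'|$. Earlier forms of this theorem concern database schemes [4] and chordal graphs [6], and existence can be tested in linear time [18].

When no junction tree exists, the sets must be enlarged. If every variable has at most $d$ states, adding $k$ variables to a set multiplies the size of its table by at most $d^k$. This can be affordable even when the original sets are large. It is therefore natural to ask whether the characterization of junction trees survives an error of $k$ vertices.

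The known approximation theorems lose a factor in the whole node. This is so for treewidth [10, 14, 17] and for the logarithm of the largest table [3]. For hypertree width, the loss is a factor of about three in the number of given sets that cover a node [1]. Such guarantees allow the size of the largest table to be raised to a power. The closest result we know is due to Jacob, Panolan, Raman and Sahlot [13]. For a graph that becomes chordal after $k$ vertex deletions, they find in time $2^{O(k)}n^{O(1)}$ a tree decomposition whose nodes are unions of four complete sets and $O(k)$ vertices. Decompositions with a bounded number of exceptional vertices per node are also studied in [8]. Deciding whether one family has a junction tree cover whose nodes fit inside the sets of a second family is NP-hard [11].

In this paper we keep exactly one given set in each node and lose a constant factor only in the additional vertices. We attach a numerical defect to each of the four properties. The four defects vanish together. In general they agree up to a constant factor and an additive term proportional to a balanced separator number, and this term is unavoidable. The main step converts an arbitrary walk through approximate separators into a nested sequence of true separators, with a loss independent of the length of the walk.

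For undirected graphs, this replaces the four complete sets of [13] by one, under a weaker hypothesis. For marked graphs, it gives approximate versions of the marked running intersection sequences of [20].

## 2. PRELIMINARIES

Let $\mathcal U$ be a family of subsets, called *elements*, with finite nonempty union $V$, and let $n=|V|$. As in [20], we assume that $\mathcal U$ is *reduced*: no element contains another. A *face* is a subset of an element. Two vertices are adjacent in the *interaction graph* $G$ if some element contains both, so every face is complete. We write $G(X)$ for the subgraph induced by $X$, and $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. Polynomial time means polynomial in $n+|\mathcal U|$.

Consider a tree whose nodes are vertex sets, possibly with repetitions. The intersection of two adjacent nodes is an *obstructor*. The tree has the *induced-subtree property* if the nodes containing any given vertex form a subtree. A *junction tree of* $\mathcal U$ is such a tree whose nodes are the elements of $\mathcal U$. We allow empty obstructors.

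A sequence $B_1,\dots,B_r$ has the *running intersection property* (RIP) if, for each $i\ge2$, the set $S_i=B_i\cap\bigcup_{l<i}B_l$ lies in an earlier set. Joining each $B_i$ to such an earlier set gives a tree with the induced-subtree property. Conversely, rooting such a tree and listing parents before children gives an RIP sequence [20].

A *tree decomposition* of a graph is a tree with the induced-subtree property in which every vertex and every edge lies in some node. We use three standard facts [9].

* **(F1)** Every complete set lies in some node.
* **(F2)** An obstructor meets every path of the graph that joins two nodes on opposite sides of it.
* **(F3)** Repeatedly merging a node into a neighbor that contains it leaves a tree decomposition with at most $n$ nodes, none containing another.

We call a tree decomposition of $G$ a *cover* of $\mathcal U$. By (F1), every element lies in a node of a cover. The *excess* of a vertex set $X$ is
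$$e(X)=\min_{U\in\mathcal U}|X\setminus U|,$$
and the excess of a tree or sequence is the largest excess of its sets.

**Definition 2.1.** The *induced-subtree defect* $\operatorname{ist}(\mathcal U)$ is the least excess of a cover. The *running intersection defect* $\operatorname{rip}(\mathcal U)$ is the least excess of an RIP sequence such that every element lies in one of its sets.

For $P,Q,Y\subseteq V$, let $\lambda_{P,Q}(Y)$ be the least size of a set $L$ such that $Y\cup L$ meets every path from $P$ to $Q$ in $G$. Paths with one vertex count, and $L$ may meet $P\cup Q$. This number is computed by a maximum flow, and
$$\lambda_{P,Q}(Y)\ge |(P\cap Q)\setminus Y|.$$
Together with (F2), this shows that a tree on $\mathcal U$ is a junction tree if and only if $\lambda_{U,U'}(S)=0$ for all elements $U,U'$ and all obstructors $S$ between them. We relax this condition, and we allow each pair to use its own path.

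**Definition 2.2.** The *junction defect* $\operatorname{jp}(\mathcal U)$ is the least integer $w\ge0$ such that any two elements $U,U'$ are joined by a sequence of elements $U=W_0,\dots,W_p=U'$ with
$$\lambda_{U,U'}(W_{i-1}\cap W_i)\le w\qquad(1\le i\le p).$$

**Definition 2.3.** For distinct elements $U,U'$, give each edge $WW'$ of the complete graph on $\mathcal U$ the weight $-\lambda_{U,U'}(W\cap W')$. The *spanning tree defect* $\operatorname{mst}(\mathcal U)$ is the largest value of $\lambda_{U,U'}(S)$ over all such pairs, all maximum-weight spanning trees for the pair, and all obstructors $S$ between $U$ and $U'$ in the tree. It is zero if $|\mathcal U|=1$.

**Definition 2.4.** A pair $(U,L)$ with $U\in\mathcal U$ and $L\subseteq V$ is *$\alpha$-balancing* for $K\subseteq V$ if every component of $G-(U\cup L)$ contains at most $\alpha|K|$ vertices of $K$. The *separator number* $\operatorname{sep}(\mathcal U)$ is the least $s$ such that every $K$ has a $\frac12$-balancing pair with $|L|\le s$.

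## 3. CHARACTERIZATIONS OF APPROXIMATE JUNCTION TREES

In this section we compare the four defects and then examine the limits of the comparison.

**Theorem 3.1.** *For every finite reduced family $\mathcal U$, we have $\operatorname{jp}(\mathcal U)=\operatorname{mst}(\mathcal U)$, $\operatorname{ist}(\mathcal U)=\operatorname{rip}(\mathcal U)$ and*
$$\max\{\tfrac12\operatorname{jp}(\mathcal U),\ \operatorname{sep}(\mathcal U)\}\ \le\ \operatorname{ist}(\mathcal U)\ \le\ 20\operatorname{jp}(\mathcal U)+3\operatorname{sep}(\mathcal U).$$
*Moreover, each of the four defects is zero if and only if $\mathcal U$ has a junction tree.*

The two equalities follow from classical facts, and the main content is the upper bound. We begin with the easier assertions.

**Lemma 3.1.** *We have $\operatorname{jp}(\mathcal U)=\operatorname{mst}(\mathcal U)\le2\operatorname{ist}(\mathcal U)$ and $\operatorname{sep}(\mathcal U)\le\operatorname{ist}(\mathcal U)$. The number $\operatorname{jp}(\mathcal U)$ and sequences as in Definition 2.2 can be computed in polynomial time.*

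*Proof.* The equality is the bottleneck property of maximum-weight spanning trees [12]. Indeed, a tree path is one of the sequences allowed in Definition 2.2. Conversely, delete an edge of the tree path from $U$ to $U'$. Any sequence from $U$ to $U'$ has a step between the two resulting subtrees, and this step has weight no greater than that of the deleted edge. This also gives the algorithm.

Take a cover of excess $k$ and elements $U\ne U'$. Attach $U$ and $U'$ as new leaves to nodes containing them, and let $U=B_0,\dots,B_p=U'$ be the path between these leaves. Choose elements $W_i$ with $|B_i\setminus W_i|\le k$, taking $W_0=U$ and $W_p=U'$. By (F2), $B_{i-1}\cap B_i$ meets every path from $U$ to $U'$. It has at most $2k$ vertices outside $W_{i-1}\cap W_i$. Hence $\operatorname{jp}(\mathcal U)\le2k$.

Given $K$, direct an edge of the cover towards one of its sides if that side contains more than $|K|/2$ vertices of $K$ outside the obstructor. At most one side can do so. Some node $B$ has no outgoing edge. By (F2), each component of $G-B$ contains at most $|K|/2$ vertices of $K$. Since $e(B)\le k$, we get $\operatorname{sep}(\mathcal U)\le k$. □

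Fix elements $U,U'$. A *separation* is a function $x:V\to\{0,1,2\}$ such that
$$x\ge1\text{ on }U,\qquad x\le1\text{ on }U',\qquad |x(u)-x(v)|\le1\text{ for every edge }uv.$$
Its *separator* $S(x)=x^{-1}(1)$ meets every path from $U$ to $U'$. Conversely, every set $S$ meeting all these paths is a separator: put $x=1$ on $S$, $x=2$ on the vertices reachable from $U\setminus S$ in $G-S$, and $x=0$ elsewhere. Pointwise minima and maxima of separations are separations. Since faces are complete,
$$\text{no separation takes both values }0\text{ and }2\text{ on one face.}\tag{1}$$

For a face $F$, choose $x_F$ among the separations equal to $1$ on $F$ so as to minimize first $|S(x)|$ and then $\sum_v x(v)$. Then
$$|S(x_F)\setminus F|=\lambda_{U,U'}(F).$$
This separation is given by the minimum vertex cut of $G-F$ nearest to $U$, and is found by one maximum flow.

The next lemma is an uncrossing argument of the kind used for monotonicity in graph searching [5].

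**Lemma 3.2.** *Let $F,F'$ be faces. If $x_F\le1$ on $F'$ and $x_{F'}\ge1$ on $F$, then $x_F\le x_{F'}$ on $V$.*

*Proof.* The separation $y=\min(x_F,x_{F'})$ equals $1$ on $F$, and $z=\max(x_F,x_{F'})$ equals $1$ on $F'$. At every vertex, $y$ and $z$ take the same two values as $x_F$ and $x_{F'}$. Hence
$$|S(y)|+|S(z)|=|S(x_F)|+|S(x_{F'})|.$$
By minimality, $|S(y)|\ge|S(x_F)|$ and $|S(z)|\ge|S(x_{F'})|$, so both are equalities. As $y\le x_F$, the second minimization gives $y=x_F$. □

A sequence in Definition 2.2 may cross the same separator many times. We now remove these returns in two passes. Each pass introduces its error only once between consecutive retained faces, so the errors do not accumulate.

**Lemma 3.3.** *Let $w=\operatorname{jp}(\mathcal U)$ and $U,U'\in\mathcal U$. In polynomial time we can find sets $H_1,\dots,H_r$, with union $R$, such that:*

(i) *$U\subseteq H_1$, $U'\subseteq H_r$, and $e(H_i)\le5w$ for all $i$;*

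(ii) *the path $H_1,\dots,H_r$ is a tree decomposition of $G(R)$;*

(iii) *for every component $D$ of $G-R$, some $H_i$ contains $N(D)$.*

*Proof.* If $U=U'$, take the single set $H_1=U$. Otherwise take a sequence from Definition 2.2 and insert $W_{i-1}\cap W_i$ between $W_{i-1}$ and $W_i$. We obtain faces
$$U=F_0,F_1,\dots,F_m=U'$$
such that $\lambda_{U,U'}(F_i)\le w$ and consecutive faces are comparable by inclusion. Write $x_i=x_{F_i}$ and $E_i=S(x_i)\setminus F_i$, so that $|E_i|\le w$. When we pass to a subsequence, each face keeps its separation and we renumber, again calling the last index $m$.

*Forward pass.* Retain the index $0$. Having retained $i<m$, retain next the least $l>i$ such that $x_i\le1$ on $F_l\cup\dots\cup F_m$. It exists because $x_i\le1$ on $U'$.

If $l>i+1$, then $x_i$ takes the value $2$ on $F_{l-1}$. Thus $F_{l-1}\not\subseteq F_l$, and comparability gives $F_l\subseteq F_{l-1}$. By (1), $x_i=1$ on $F_l$, and hence $|F_l\setminus F_i|\le w$. After renumbering, the sequence runs from $U$ to $U'$ and satisfies:

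* **(a)** $x_i\le1$ on $F_l$ whenever $i<l$;
* **(b)** for each $i\ge1$, either $F_{i-1}\subseteq F_i$ or $|F_i\setminus F_{i-1}|\le w$.

*Backward pass.* In the new sequence, retain the index $m$. Suppose that $l>0$ has just been retained. If $x_l\ge1$ on all earlier faces, retain $l-1$. Otherwise let $i$ be least such that $x_l$ takes the value $0$ on $F_i$. Then $1\le i<l$. We have $x_l\ge1$ on $F_{i-1}$ and, by (1), $x_l\le1$ on $F_i$. Therefore
$$F_{i-1}\cap F_i\subseteq S(x_l)=F_l\cup E_l.$$
If $F_{i-1}\subseteq F_i$, retain $i-1$; in this case $|F_{i-1}\setminus F_l|\le w$. If not, retain $i$; by (b), $|F_i\setminus F_l|\le2w$.

In every case, $x_l\ge1$ on all faces that precede the newly retained one. We continue until $0$ is retained. After renumbering, (a) still holds, and also:

* **(c)** $x_l\ge1$ on $F_i$ whenever $i\le l-2$;
* **(d)** of any two consecutive faces, one has at most $2w$ vertices outside the other.

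*Nested separations.* By (a), (c) and Lemma 3.2, $x_i\le x_{i+2}$. Define
$$y_i=\min(x_i,x_{i+1})\quad(0\le i<m),\qquad y_m=x_m,\qquad y_{m+1}=2-\mathbf 1_{U'}.$$
These are separations, and $y_0\le y_1\le\dots\le y_{m+1}$. The choice of $x_F$ gives $x_0=\mathbf 1_U$ and $S(x_m)=U'$. In particular, $y_0=\mathbf 1_U$.

For $i<m$, a vertex of $S(y_i)\setminus S(x_i)$ has $x_i=2$ and $x_{i+1}=1$. By (a), it lies in $E_{i+1}$. Thus, with $E_{m+1}=\emptyset$,
$$S(y_i)\subseteq F_i\cup E_i\cup E_{i+1}\qquad(0\le i\le m).$$

Put $r=m+1$ and $H_i=S(y_{i-1})\cup S(y_i)$. Then $U\subseteq H_1$ and $H_r=U'$. For $i\le m$,
$$H_i\subseteq F_{i-1}\cup F_i\cup E_{i-1}\cup E_i\cup E_{i+1}.$$
By (d), $e(H_i)\le2w+3w$. This proves (i).

For $v\in R$, the indices $i$ with $y_i(v)=1$ form a nonempty interval, so the sets $H_i$ containing $v$ are consecutive. Let $u,v\in R$ be adjacent. If their intervals meet, some $H_i$ contains both. Otherwise we may assume that the interval of $u$ ends at $i-1$ and that of $v$ starts later. Then $y_i(u)=2$, which forces $y_i(v)=1$. Hence $u,v\in H_i$, and (ii) follows.

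A vertex $v\notin R$ starts with the value $0$, ends with the value $2$, and never has the value $1$. So $y_{i-1}(v)=0$ and $y_i(v)=2$ for a unique $i$. Every neighbor $u$ of $v$ satisfies $y_{i-1}(u)\le1\le y_i(u)$. Thus $u$ either lies in $H_i$ or jumps from $0$ to $2$ at the same index. This proves (iii). □

We assemble these paths by a variant of the balanced separator recursion of Robertson and Seymour [17]. That recursion puts the old boundary and the new separator in one node. Here this would put two elements in a node, so we join them by the path of Lemma 3.3.

**Lemma 3.4.** *Let $\frac12\le\alpha<1$ and $s\ge0$, and put*
$$h=5\operatorname{jp}(\mathcal U),\qquad\theta=\frac{s+h}{1-\alpha}.$$
*Suppose that a subroutine supplies an $\alpha$-balancing pair $(U',L)$ with $|L|\le s$ for each $K$ with $\theta<|K|\le\theta+h$. Then a cover of excess at most $\theta+s+2h$ can be constructed with polynomially many calls to the subroutine and polynomial additional time.*

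*Proof.* A *task* is a triple $(C,U,K)$ in which $C$ is a nonempty connected vertex set, $U\in\mathcal U$, and
$$N(C)\subseteq U\cup K,\qquad|K|\le\theta+h.$$
For each task we construct a tree decomposition of $G(C\cup N(C))$, of the stated excess, with a node containing $N(C)$. We use lexicographic induction on $(|C|,|K|)$.

If $|K|\le\theta$, let $U'$ be any element meeting $C$, and let $L=\emptyset$. Otherwise obtain $(U',L)$ from the subroutine. Apply Lemma 3.3 to $U,U'$ in the whole graph $G$, and put
$$B_i=(H_i\cup K\cup L)\cap(C\cup N(C)).$$
The path $B_1,\dots,B_r$ is a tree decomposition of the subgraph induced by its union. Moreover, $N(C)\subseteq B_1$ and
$$e(B_i)\le h+|K|+s\le\theta+s+2h.$$

Let $D$ be a component of $G(C\setminus(R\cup K\cup L))$. Then $N(D)$ lies in the union of the sets $B_i$. Since $D$ lies in one component of $G-R$, Lemma 3.3(iii) gives an index $i$ with $N(D)\cap R\subseteq H_i$. Consequently $N(D)\subseteq B_i$.

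Choose an element $U_D$ with $|H_i\setminus U_D|\le h$, and put
$$K_D=N(D)\setminus U_D,\qquad M=N(D)\setminus(R\cup L).$$
Then $M\subseteq K$ and $|K_D|\le h+|L|+|M|$.

If $|K|\le\theta$, this gives $|K_D|\le\theta+h$. Also $|D|<|C|$, because $U'\subseteq R$ meets $C$.

If $|K|>\theta$, note that $D\cup M$ is connected and avoids $U'\cup L$. Hence $|M|\le\alpha|K|$, and
$$|K_D|\le h+s+\alpha|K|<|K|.$$

In both cases $(D,U_D,K_D)$ is a smaller task. Take its tree decomposition and join a node containing $N(D)$ to $B_i$. This decomposition shares only the vertices of $N(D)$ with the rest of the construction. Doing this for every $D$ therefore gives the required tree decomposition.

Finally, solve a task $(C,U,\emptyset)$ for each component $C$ of $G$, with arbitrary $U$, and join the resulting trees. The tasks at any one level of the recursion have disjoint sets $C$, and there are at most $n(n+1)$ levels. Thus the number of tasks is polynomial. □

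*Proof of Theorem 3.1.* Lemma 3.1 gives the first equality and the lower bound. The correspondence between trees and RIP sequences gives the second equality. Lemma 3.4 with $\alpha=\frac12$ and $s=\operatorname{sep}(\mathcal U)$ gives a cover of excess at most $3s+4h$, which is the upper bound.

If $\mathcal U$ has a junction tree, then $\operatorname{ist}(\mathcal U)=0$, and this implies $\operatorname{jp}(\mathcal U)=0$. Conversely, let $\operatorname{jp}(\mathcal U)=0$. For $s=0$, the hypothesis of Lemma 3.4 is vacuous, so there is a cover of excess zero. Reduce it by (F3). Each node lies in an element and each element lies in a node. As both families are reduced, they coincide, and the cover is a junction tree of $\mathcal U$. □

Neither term of the upper bound can be omitted.

**Example 3.1.** Add to a graph $H$ a vertex adjacent to all others, and let $\mathcal U$ be the edge set of the new graph. Since all elements have two vertices, $\operatorname{jp}(\mathcal U)\le2$. If $H$ has treewidth $t$, every cover has a node of size at least $t+2$. Adding the new vertex to all nodes of an optimal decomposition of $H$ gives excess $t$. Hence $\operatorname{ist}(\mathcal U)=t$. In particular, computing $\operatorname{ist}(\mathcal U)$ exactly is NP-hard [2].

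**Example 3.2.** For $q\ge3$, let $\mathcal U$ consist of disjoint sets $A=\{a_1,\dots,a_q\}$ and $A'=\{a'_1,\dots,a'_q\}$, together with the pairs $\{a_i,a'_i\}$. One of $A,A'$ contains at least half of any $K$, so $\operatorname{sep}(\mathcal U)=0$. Distinct elements share at most one vertex, while $q$ disjoint paths join $A$ to $A'$. Hence $\operatorname{jp}(\mathcal U)\ge q-1$ and $\operatorname{ist}(\mathcal U)\ge(q-1)/2$. This also shows why Definition 2.2 must count paths, and not only missing vertices of $U\cap U'$.

The usual weights $|U\cap U'|$ cannot replace those of Definition 2.3.

**Example 3.3.** For $0\le t\le q$, let $I_t=\{t,\dots,t+q-1\}$. Take sets $P_0,\dots,P_{q+1}$ and $P'_0,\dots,P'_{q+1}$ of two new vertices each, pairwise disjoint except that $P_{q+1}=P'_{q+1}$. The elements are
$$A_t=I_t\cup P_t\cup P_{t+1},\qquad A'_t=I_t\cup P'_t\cup P'_{t+1}\qquad(0\le t\le q).$$
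The path with nodes $A_t\cup A'_t$ is a cover of excess at most $4$. Consecutive elements of
$$A_0,A_1,\dots,A_q,A'_q,\dots,A'_1,A'_0$$
share at least $q+1$ vertices, and all other pairs share at most $q$. So this path is the unique maximum-weight spanning tree for the usual weights. Its ends share $q$ vertices, none of which lies in $A_q$.

A similar instability is known for Chow–Liu trees of misspecified Ising models [7].

## 4. THE APPROXIMATE TREE STRUCTURE OF VARIOUS GRAPHICAL MODELS

We now identify the family to which Theorem 3.1 applies in each of the models considered in [20].

### 4.1 Marked graphs for mixed graphical models

Let $G$ be a marked graph with discrete vertices $\Delta$ and continuous vertices $\Gamma$. A *clique* is a maximal complete set. An RIP sequence is *marked* (MRIP) if $B_i\setminus S_i\subseteq\Gamma$ or $S_i\subseteq\Delta$ for each $i\ge2$ [16, 20]. Theorem 4.1 of [20] arranges the maximal M-prime subgraphs of $G$ in such a sequence, but these subgraphs may be far from complete.

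Let $c(X)$ be the least number of vertices whose removal makes $X$ complete. Let $\operatorname{mrip}(G)$ be the minimum of $\max_i c(B_i)$ over all MRIP sequences in which every clique lies in some $B_i$.

Let $\mathcal U_G$ consist of the maximal sets among the cliques of $G$ and the boundaries $N(Q)$, where $Q$ ranges over the components of $G(\Gamma)$. Put $b(G)=\max_Q c(N(Q))$, with $b(G)=0$ if $\Gamma=\emptyset$. In this subsection, $c$ and $N$ refer to the marked graph $G$.

**Theorem 4.1.** *For every marked graph $G$,*
$$\max\{b(G),\operatorname{ist}(\mathcal U_G)\}\le\operatorname{mrip}(G)\le b(G)+\operatorname{ist}(\mathcal U_G).$$
*A cover of $\mathcal U_G$ of excess $k$ can be converted in polynomial time into an MRIP sequence covering all cliques, with $c(B_i)\le b(G)+k$ for all $i$.*

*Proof.* Take an MRIP sequence covering all cliques, and root its tree at $B_1$. The nodes meeting a component $Q$ of $G(\Gamma)$ form a subtree. Let $B_i$ be its top node. We claim that $N(Q)\subseteq B_i$.

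A vertex $\delta\in N(Q)$ is discrete and lies in some node of this subtree. Suppose that $\delta\notin B_i$, and let $B_l$ be the first node containing $\delta$ on the path down to that node. Then $\delta\in B_l\setminus S_l$, so $S_l\subseteq\Delta$. But $B_l$ and its parent both meet the connected set $Q$, so $S_l$ meets $Q$ by (F2). This contradiction proves the claim. The tree is therefore a cover of $\mathcal U_G$, and $c(N(Q))\le c(B_i)$. The lower bound follows.

For the conversion we use the standard device of placing the discrete variables first. Given a cover of excess $k$, list the intersections of its nodes with $\Delta$, parents before children. All sets $S_i$ in this part lie in $\Delta$. Then, for each $Q$, root the cover at a node containing $N(Q)$ and append the intersections of its nodes with $Q\cup N(Q)$, parents before children.

The first set appended for $Q$ meets the earlier sets exactly in $N(Q)$, which lies in one set of the discrete part. Each later set for $Q$ meets the earlier sets within its parent. All new vertices in this part belong to $Q\subseteq\Gamma$, so the sequence is MRIP. Every clique lies in $\Delta$ or in some $Q\cup N(Q)$, and is therefore covered. Finally, $c(U)\le b(G)$ for all $U\in\mathcal U_G$, which gives the stated bound. □

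**Corollary 4.1.** *The number $\operatorname{mrip}(G)$ is within an absolute constant factor of $b(G)+\operatorname{jp}(\mathcal U_G)+\operatorname{sep}(\mathcal U_G)$.*

*Proof.* Combine Theorems 3.1 and 4.1. □

### 4.2 Hierarchical models, separation trees and d-separation trees

If $\mathcal U$ is the generating class of a hierarchical model, its reduced covers give the decomposable models that contain it. If every variable has at most $d$ states, a reduced cover of excess $k$ has at most $n$ tables. Each is at most $d^k$ times as large as the table of one generator.

For a connected undirected graph, the separation trees are the reduced covers of its family of cliques [20, Theorem 4.3]. For a connected directed acyclic graph, the d-separation trees are the reduced covers of the maximal sets of the form $\{v\}\cup pa(v)$ [20, Theorem 4.6]. Theorem 3.1 thus determines, up to a constant factor, how far the nodes of these trees must exceed a single clique, or a single vertex together with its parents.

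## 5. ALGORITHMS FOR CONSTRUCTING APPROXIMATE JUNCTION TREES

The only step of Section 3 not yet made effective is the choice of balancing pairs.

**Algorithm** Approximate_Junction_Tree

**Input:** A reduced family $\mathcal U$ and an integer $k\ge0$.

**Output:** A cover of excess at most $54k$, or the report that $\operatorname{ist}(\mathcal U)>k$.

**Begin**

1. Compute $\operatorname{jp}(\mathcal U)$. If it exceeds $2k$, report that $\operatorname{ist}(\mathcal U)>k$ and stop.
2. Run the construction of Lemma 3.4 with $\alpha=\frac23$ and $s=k$, using Step 3 as its subroutine.
3. Given $K$, try every element $U'$ and every partition $K=K_1\cup K_2$ with $|K_1|,|K_2|\le\frac23|K|$. If $\lambda_{K_1,K_2}(U')\le k$, return $U'$ and a set $L$ attaining this value. If no choice succeeds, report that $\operatorname{ist}(\mathcal U)>k$ and stop.

**End**

For a polynomial-time version we use the separator algorithm of Feige, Hajiaghayi and Lee [10] in the following form. There are absolute constants $c_0$ and $\alpha_0\in[\frac12,1)$ and a randomized polynomial-time algorithm whose input is a graph and a vertex set $K$. If deleting some $k$ vertices leaves at most $|K|/2$ vertices of $K$ in each component, then with high probability the algorithm finds at most $c_0k\sqrt{\log(k+2)}$ vertices whose deletion leaves at most $\alpha_0|K|$ vertices of $K$ in each component.

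**Theorem 5.1.** *Let $\mathcal U$ be a reduced family, given as a list of sets, and let $k\ge0$ be an integer.*

(i) *The algorithm above is correct and runs in deterministic time $2^{O(k)}(n+|\mathcal U|)^{O(1)}$.*

(ii) *If $\operatorname{ist}(\mathcal U)\le k$, a randomized polynomial-time algorithm finds, with high probability, a cover of excess $O(k\sqrt{\log(k+2)})$.*

*Proof.* The report in Step 1 is correct by Lemma 3.1. Afterwards, $h\le10k$. The subroutine of Lemma 3.4 is called only if $h>0$, and then $|K|>\theta\ge10$.

(i) Any pair returned in Step 3 is $\frac23$-balancing, since no remaining component meets both $K_1$ and $K_2$.

Suppose that $\operatorname{ist}(\mathcal U)\le k$, and take a $\frac12$-balancing pair $(U',L)$ for $K$ with $|L|\le k$. Partition $K$ into its intersections with the components of $G-(U'\cup L)$ and the single vertices of $K\cap(U'\cup L)$. Each piece has size at most $|K|/2$. If some piece has size at least $|K|/3$, take it as $K_1$. Otherwise add pieces to $K_1$ until its size first reaches $|K|/3$. In either case, $K_1$ and $K_2=K\setminus K_1$ have size at most $\frac23|K|$, and $\lambda_{K_1,K_2}(U')\le k$. Hence Step 3 succeeds.

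Here $\theta=3(k+h)$, so the excess is at most $4k+5h\le54k$. Each call has $|K|\le\theta+h\le43k$ and uses at most $2^{43k}|\mathcal U|$ maximum flows.

(ii) Replace Step 3 as follows. For each element $U'$, delete from $G$ all edges incident with $U'$ and run the algorithm of [10] with the set $K$. Return the element whose output $L$ is smallest, together with $L$. This pair is $\alpha_0$-balancing in $G$.

For some $U'$ there is a $\frac12$-balancing pair with at most $k$ further vertices. The vertices of this $U'$ have become isolated, and $1\le|K|/2$, so the hypothesis of [10] holds. Hence $|L|\le c_0k\sqrt{\log(k+2)}$ with high probability. Outputs can be checked, so repetition makes all the polynomially many calls succeed with high probability. Lemma 3.4 now gives the bound. □

For a graph, the cliques need not be supplied.

**Corollary 5.1.** *Given a marked graph $G$ with $n$ vertices and an integer $k\ge0$, in time $2^{O(k)}n^{O(1)}$ we can either conclude that $\operatorname{mrip}(G)>k$ or construct an MRIP sequence covering all cliques, each of whose sets consists of one complete set and at most $55k$ further vertices. For an ordinary undirected graph, regarded as having $\Gamma=\emptyset$, the bound is $54k$.*

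*Proof.* Suppose that $\operatorname{mrip}(G)\le k$. By (F3), $G$ has a tree decomposition with at most $n$ nodes, each the disjoint union of a complete set $Z$ and a set $K$ with $|K|\le k$. A clique of $G$ inside $Z\cup K$ is determined by its intersection with $K$: by maximality, it contains precisely those vertices of $Z$ that are adjacent to all of this intersection. Thus $G$ has at most $2^kn$ cliques.

List the cliques with polynomial delay [19], and reject if this bound is exceeded. Compute $\mathcal U_G$ and $b(G)$ from the list, and reject if $b(G)>k$. Then apply Theorem 5.1(i) to $\mathcal U_G$. By Theorem 4.1, every rejection is correct, and a cover of excess $54k$ converts into the required sequence. □

If deleting $k$ vertices makes an undirected graph chordal, adding those vertices to every node of a clique tree shows that $\operatorname{mrip}(G)\le k$. Corollary 5.1 therefore applies to all graphs covered by the decomposition theorem of [13]. It also allows the exceptional vertices to change from node to node, so their total number may be unbounded.

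## 6. DISCUSSION AND CONCLUSION

We have extended the characterization of families with junction trees to all finite families. A pairwise junction defect and a separator number together determine the best possible cover up to a constant factor in the number of added vertices. For variables with a bounded number of states, a model of defect $k$ can consequently be given a junction tree whose largest table exceeds the largest input table by a factor of only $2^{O(k)}$.

Unlike the exact theorem, our result compares properties of the family, not of each individual tree. Example 3.3 shows that the usual maximum-weight spanning tree can be arbitrarily far from a junction tree even when the defect is at most four. We do not know whether a single tree on $\mathcal U$ can always supply the paths of Definition 2.2 for all pairs, with error $O(\operatorname{jp}(\mathcal U))$.

The constants have not been optimized. For elements of bounded size the problem is essentially that of treewidth, where better constants are known [14], and the gain lies in families with large elements. By Example 3.1, any approximation ratio for $\operatorname{ist}(\mathcal U)$ is also one for treewidth.
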